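\documentclass[11pt]{llncs}

\usepackage{amsmath, amssymb, cite}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\modul}{{\sc Max-Modularity}}
\newcommand{\maxcut}{{\sc Max-Cut}}

\begin{document}

\title{Maximizing Modularity is hard on a $2^{-n^{\varepsilon}}$ fraction
of all graphs, unless NP $\subseteq$ P/poly}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Since modularity maximization is NP-hard, efficient heuristics are expected
to miss the optimum on many instances. The known reductions, however, produce
only a minute share of all graphs. We prove that, unless
NP~$\subseteq$~P/poly, every polynomial-time algorithm misses the optimum on
more than a $2^{-n^{\varepsilon}}$ fraction of \emph{all} simple graphs on $n$
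labeled vertices, for every $\varepsilon>0$ and infinitely many $n$. If SAT
requires circuits of size $2^{\ell^{\Omega(1)}}$ for all large input lengths
$\ell$, the fraction is at least $2^{-(\log n)^{O(1)}}$ for all large $n$. The
proof rests on an unconditional property of random graphs: with inverse
quasi-polynomial probability, they contain a small set of vertices that are so
loosely bound to their clusters that a maximum cut problem can be encoded in
the edges among them.
\end{abstract}

\section{Introduction}

Modularity~\cite{ng} is among the most widely used objectives for clustering a
graph. Brandes et al.~\cite{brandes} proved that maximizing it is strongly
NP-hard, and concluded that every efficient algorithm is suboptimal ``on many
instances''. We ask how many.

Subsequent work has strengthened the worst-case statement. The problem is
APX-hard~\cite{dd}, NP-hard to approximate within any factor on
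multigraphs~\cite{dlt}, and W[1]-hard with respect to pathwidth~\cite{ms},
while additive error $0.379$ is achievable in polynomial time~\cite{gm}. The
hard instances are very special, though. Of the $2^{\binom n2}$ graphs on $n$
labeled vertices, only $2^{O(n\log n)}$ arise from the reduction
in~\cite{brandes}. General theorems about NP-hard sets force superpolynomially
many errors unless P~=~NP~\cite{ow}, and $2^{n^{\Omega(1)}}$ errors for
infinitely many $n$ unless NP~$\subseteq$~coNP/poly~\cite{bh}. By padding, they
cannot give much more (see the survey~\cite{hw}). Frequent failure of
particular modularity heuristics has been observed in experiments~\cite{amc}.
For the related Sherrington--Kirkpatrick spin glass, computing the partition
function exactly is hard on average~\cite{gk}, but the proof uses polynomial
interpolation, which is not available for a maximum.

In this paper, we show that every polynomial-time algorithm fails on more than
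\[ 2^{\binom n2-n^{\varepsilon}} \]
graphs, for every $\varepsilon>0$ and infinitely many $n$, unless
NP~$\subseteq$~P/poly. If SAT requires circuits of size $2^{\ell^{\Omega(1)}}$
for all large input lengths $\ell$, then $n^\varepsilon$ can be replaced by a
power of $\log n$, for all large $n$. The failure probability on a uniformly
random graph is then at least inverse quasi-polynomial. We know of no earlier
bound of this kind for modularity. Raising it to an inverse polynomial would
derive the average-case hardness of NP from its worst-case hardness, which is a
long-standing open problem.

To obtain such a bound, a hard instance has to be hidden in a few vertices of
an otherwise random graph. This is easy for a problem like maximum clique,
where a small planted part can dominate the objective. For modularity, most
vertices are held in their clusters by a surplus of about $\sqrt n$ edges, and
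rewiring a small set does not move them. Our main task is to show that
sufficiently many graphs have a set of almost undecided vertices. We loosen
vertices one edge at a time, and bound the probability that the optimum jumps
to a different clustering along the way.

\section{Modularity}

All graphs $G=(V,E)$ are simple and, unless stated otherwise, have vertex set
$V=\{1,\ldots,n\}$. Let $m=|E|\ge 1$, and let $\deg(X)$ be the degree sum of
$X\subseteq V$. The \emph{modularity} of a clustering $\cC$, that is, of a
partition of $V$, is
\[ Q(\cC)=\sum_{C\in\cC}\left[\frac{|E(C)|}{m}
   -\left(\frac{\deg(C)}{2m}\right)^2\right], \]
where $E(C)$ is the set of edges inside $C$. With the adjacency matrix $A$ we
define, for all $u,v\in V$ including $u=v$,
\[ a(u,v)=A(u,v)-\frac12,\qquad b(u,v)=A(u,v)-\frac{\deg(u)\deg(v)}{2m}. \]
Sets as arguments stand for sums, as in $b(X,Y)=\sum_{u\in X,v\in Y}b(u,v)$.
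Note that $b(v,V)=0$ and $b(v,v)\le0$. We work with the rescaled objective
\[ q(\cC)=m\,Q(\cC)=\frac12\sum_{C\in\cC}b(C,C) \]
and denote its maximum over all clusterings by $q^*(G)$. Subscripts indicate
the graph where necessary.

For an integer $t\ge2$, to be fixed in Lemma~\ref{lem:few}, a \emph{labeling}
is a map $c\colon V\to\{1,\ldots,t\}$. Its \emph{classes} $C_1,\ldots,C_t$ may
be empty, and $q(c)$ is the value of the clustering they form. From now on,
$c=c_G$ is the lexicographically first labeling of maximum value. The
\emph{loss} of moving $v$ to class $j\ne c(v)$ and the \emph{slack} of $v$ are
\[ \operatorname{loss}(v,j)=b(v,C_{c(v)}\setminus\{v\})-b(v,C_j),\qquad
   h(v)=\min_{j\ne c(v)}\operatorname{loss}(v,j)\ge0. \]
The first $j$ attaining the minimum is the \emph{target} of $v$.

Let $c'$ be another labeling, with classes $C'_i$, and let
$M=\{v: c'(v)\ne c(v)\}$. Put $X_i=M\cap C_i$ and $Y_i=M\cap C'_i$. Expanding
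$b(C'_i,C'_i)$ gives
\begin{equation}\label{eq:move}
\begin{split}
q(c')-q(c)={}&-\sum_{v\in M}\bigl(\operatorname{loss}(v,c'(v))+b(v,v)\bigr)\\
 &+\frac12\sum_i\bigl(b(X_i,X_i)-2b(X_i,Y_i)+b(Y_i,Y_i)\bigr).
\end{split}
\end{equation}
In particular, if $c'$ moves a set $Y$ of vertices with a common label to their
common target, then
\begin{equation}\label{eq:group}
q(c')-q(c)\ge b(Y,Y)-\sum_{v\in Y}h(v).
\end{equation}
We call $c'$ a \emph{rival} if $q(c')>q(c)-5$. Its \emph{distance} is the
minimum of $|M|$ over all permutations of the labels of $c'$. It
\emph{disputes} a pair of vertices if exactly one of $c,c'$ puts them in the
same class.

We modify graphs by degree-preserving switchings, a standard tool for counting
graphs (see, e.g.,~\cite{mw}). Let $z=(u,u',v,v')$ consist of distinct vertices
with $c(u)=c(u')\ne c(v)=c(v')$. The quadruple $z$ is \emph{inner} if $uu'$ and
$vv'$ are edges while $uv$ and $u'v'$ are not, and \emph{outer} if all four
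conditions are reversed. Let $G^z$ arise by flipping these four pairs. Degrees
do not change, so for inner $z$
\begin{equation}\label{eq:switch}
q_{G^z}(c)-q_{G^z}(c')=q_G(c)-q_G(c')
 -\#\{\text{flipped pairs disputed by }c'\}.
\end{equation}
For outer $z$ the last sign is reversed, and hence $c_{G^z}=c_G$. An inner $z$
is \emph{fatal} if $c_{G^z}\ne c_G$. Switching a non-fatal inner quadruple
lowers the slack of each of its four vertices by an amount between $1$ and $2$,
and leaves all other slacks unchanged. Switching an outer quadruple is the
inverse operation.

\section{Hardness on Many Instances}

We state our result for the following version of modularity maximization.

\begin{problem}[\modul]
Given a graph $G$, compute the maximum of $Q(\cC)$ over all its clusterings.
\end{problem}

Whenever an algorithm returns an optimal clustering, it also yields this value.
Our bounds therefore apply to the search problem as well. We reduce from an
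NP-hard problem~\cite{gjs}.

\begin{problem}[\maxcut]
Given a graph $F$ on the vertex set $\{1,\ldots,N\}$, compute the largest number
$\mc(F)$ of edges in a cut of $F$.
\end{problem}

Throughout, $n$ is sufficiently large, $\Gamma=2^{\binom n2}$, and $\Lambda$,
$N$, $k$, $L$ are integers with
\begin{equation}\label{eq:param}
(\ln n)^{\gamma}\le\Lambda\le n^{1/44},\qquad 2\le N\le\Lambda^{1/6},\qquad
k=\Lambda^{20},\qquad L=\Lambda^{22},
\end{equation}
where $\gamma$ is a large absolute constant. Thus $L\le\sqrt n$. We write
$x\lesssim y$ if $x\le(\ln n)^{O(1)}y$ with an absolute exponent that does not
depend on $\gamma$, and $\tO(y)$ for a quantity of absolute value $\lesssim y$.
Only finitely many such estimates occur. We can therefore choose $\gamma$ last,
so that every hidden factor is at most $\Lambda^{1/20}$. The number of labels
will satisfy $t\lesssim1$.

A graph is \emph{typical} if all degrees lie in $[0.49n,0.51n]$ and
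\begin{equation}\label{eq:typical}
|a(X,Y)|\le2\sqrt{|X||Y|(|X|+|Y|+L)\ln n}\qquad\text{for all }X,Y\subseteq V.
\end{equation}
A typical graph is a \emph{host} if, for $p=\Lambda^{18}$ or for
$p=\Lambda^{20}$, it has at least $p$ vertices of slack at most $p/\Lambda$.

The reduction writes $F$ into a host $G$. Let $I$ contain two indices $x,\bar x$
for each vertex $x$ of $F$, a doubling also used in~\cite{dlt}. Define a
symmetric integer matrix $W$ by
\begin{align*}
y^{\top}Wy={}&N^3\sum_x(y_x-y_{\bar x})^2
 -N^2\sum_{x<x'}(y_x+y_{\bar x}-y_{x'}-y_{\bar x'})^2\\
 &+\sum_{xx'\in E(F)}(y_x-y_{x'})^2\qquad\text{for }y\in\mathbb R^I.
\end{align*}
Its rows sum to zero, its diagonal is positive, and its entries have absolute
value at most $2N^3$. Among the $p$ vertices of small slack in $G$, at least
$p/t^2$ have the same label and the same target. From these we fix $2N$ disjoint
blocks $U_i$, $i\in I$, of size $r=\lfloor p/(2Nt^2)\rfloor$, and call their
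union $U$. Each pair $uv$ of distinct vertices in $U$ receives a number
$\xi_{uv}\in\{1,\ldots,4N^3\}$ that does not depend on $F$. The graph $G(F)$
agrees with $G$ except on these pairs, where $u\in U_i$ and $v\in U_j$ are
adjacent if and only if $\xi_{uv}\le2N^3+W_{ij}$.

We first show that $q^*(G(F))$ determines $\mc(F)$, and then that hosts are
frequent. Both parts use some properties of typical graphs.

\begin{lemma}\label{lem:typical}
The number $B$ of graphs that are not typical is at most $n^{-2L}\Gamma$. In a
typical graph, $\frac14\le|b(u,v)|\le1$ for all $u,v$, and all nonempty
$X,Y\subseteq V$ satisfy
\begin{gather}
\frac{\deg(X)}{2m}=\frac{|X|}{n}\bigl(1+\tO(|X|^{-1/2})\bigr),\label{eq:vol}\\
|b(X,Y)|\lesssim\sqrt{|X||Y|(|X|+|Y|+L)}.\label{eq:disc}
\end{gather}
\end{lemma}
\begin{proof}
In a uniformly random graph, $a(X,Y)+|X\cap Y|/2$ is a sum of independent
centered variables whose squared ranges add up to at most $2|X||Y|$. By
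Hoeffding's inequality, its absolute value exceeds
$\sqrt{2|X||Y|(|X|+|Y|+L)\ln n}$ with probability at most $2n^{-2(|X|+|Y|+L)}$.
The sum of these probabilities over all nonempty $X,Y$ is below $n^{-2L}/2$.
The degree condition fails with probability $e^{-\Omega(n)}\le n^{-2L}/2$. This
bounds $B$.

The bounds on $|b(u,v)|$ follow from the degree condition. Write
$\deg(X)=\frac12n|X|(1+\delta_X)$. Then $|\delta_X|\le1/50$, and
$|\delta_X|=2|a(X,V)|/(n|X|)\lesssim|X|^{-1/2}$. This gives~\eqref{eq:vol}, and
\eqref{eq:disc} follows from
\[ b(X,Y)=a(X,Y)+\frac{|X||Y|}{2}
   \left(1-\frac{(1+\delta_X)(1+\delta_Y)}{1+\delta_V}\right). \]
\qed\end{proof}

If each of $(X_i)$ and $(Y_i)$ is a family of disjoint subsets of $M$, then
\eqref{eq:disc} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:sum}
\sum_i|b(X_i,Y_i)|\lesssim|M|\sqrt{|M|+L}.
\end{equation}
The next lemma shows that~\eqref{eq:disc} is nearly attained, with positive
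sign, inside every large set. Its proof follows the discrepancy arguments
of~\cite{es,bs}.

\begin{lemma}\label{lem:dense}
In a typical graph, every set $X$ of size $s\ge L$ has a subset $Y$ with
$b(Y,Y)\gtrsim s^{3/2}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:disc}, there is $1\le\lambda\lesssim1$ such that
$|b(Y,Z)|\le\lambda s^{3/2}$ for all $Y,Z\subseteq X$. Let
$\rho=(500\lambda)^{-2}$, so that $\rho s\ge10^6$. Split $X$ into parts
$X_1,X_2$ of size at least $s/3$. Form $Z_1$ by taking each vertex of $X_1$
independently with probability $\rho$.

For $u\in X_2$, the variable $\zeta_u=b(u,Z_1)-\rho\,b(u,X_1)$ is a sum of
independent centered terms bounded by $1$. Its variance is
$\sigma^2\ge\rho s/96\ge1$, so $\Ex\zeta_u^4\le4\sigma^4$. H\"older's inequality
gives $\Ex|\zeta_u|\ge\sigma/2$, and thus
$\Ex\max(\zeta_u,0)\ge\sqrt{\rho s}/40$.

Let $P=\{u\in X_2:\zeta_u>0\}$, and form $Z_2$ by taking each vertex of $P$
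independently with probability $\rho$. Then
\[ \Ex\,b(Z_2,Z_1)=\rho\,\Ex\Bigl[\sum_{u\in P}\zeta_u+\rho\,b(P,X_1)\Bigr]
   \ge\frac{(\rho s)^{3/2}}{120}-\rho^2\lambda s^{3/2}. \]
Moreover, $\Ex\,b(Z_i,Z_i)\ge-\rho^2\lambda s^{3/2}-\rho|X_i|$ for $i=1,2$. For
$Y=Z_1\cup Z_2$ we obtain
\[ \Ex\,b(Y,Y)\ge\left(\frac1{60}-\frac1{125}\right)(\rho s)^{3/2}-\rho s
   \ge\frac{(\rho s)^{3/2}}{200}. \]
\qed\end{proof}

We can now fix the number of labels.

\begin{lemma}\label{lem:few}
There is an integer $2\le t\lesssim1$, depending only on $n$, such that
$q(c_G)\ge q^*(G)-\tO(L^{3/2})$ for every typical graph $G$.
\end{lemma}
\begin{proof}
Take an optimal clustering. For $s\ge L$, let $X_s$ be the union of its clusters
of size at most $s$. By~\eqref{eq:disc}, they contribute $\tO(|X_s|\sqrt s)$ to
$q$. If $|X_s|\ge L$, we could replace them by the set $Y\subseteq X_s$ of
Lemma~\ref{lem:dense} and singletons, which contribute at least
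$(b(Y,Y)-|X_s|)/2$. Optimality gives $|X_s|^{3/2}\lesssim|X_s|\sqrt s$. In
either case, $|X_s|\lesssim s$.

Hence there are $\tO(1)$ clusters with size in $(s/2,s]$, and $\tO(1)$ clusters
of size greater than $L$ altogether. Merging all other clusters into the single
cluster $X_L$ changes $q$ by $\tO(L^{3/2})$, by~\eqref{eq:sum}.
\qed\end{proof}

A clustering of $G(F)$ may divide the blocks in any way and among any number of
clusters. The matrix $W$ is designed so that nothing is gained by this.

\begin{lemma}\label{lem:gadget}
Over all finite lists of nonnegative vectors in $\mathbb R^I$ that add up to the
all-ones vector, the maximum of $\sum_y y^\top Wy$ is $2N^4+2\mc(F)$. It is
attained by a list of two $0/1$ vectors.
\end{lemma}
\begin{proof}
As $W_{ii}>0$, the sum is a convex function of the $i$th coordinates of the
vectors when all other coordinates are fixed. We may thus round one index after
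the other, and need only consider partitions of $I$.

For a partition, the first term of $W$ contributes $2N^3$ for every $x$ that is
separated from $\bar x$. The second term contributes zero if all pairs
$x,\bar x$ occupy the same multiset of parts, and at most $-2N^2$ otherwise. The
third contributes less than $N^2$. So the total is below $2N^4$, unless there
are exactly two parts and they separate every $x$ from $\bar x$. Such partitions
correspond to the cuts of $F$, and their value is $2N^4$ plus twice the size of
the cut.
\qed\end{proof}

\begin{lemma}\label{lem:reduction}
Let $\kappa=r^2/(8N^3)$. For every host $G$, the numbers $\xi_{uv}$ can be chosen
such that all graphs $F$ on $N$ vertices satisfy
\[ \bigl|\,q^*(G(F))-q^*(G)-\kappa\,(2N^4+2\mc(F))\,\bigr|<\kappa/2. \]
\end{lemma}
\begin{proof}
For $u\in U_i$ and $v\in U_j$, let
\[ e(u,v)=A_{G(F)}(u,v)-A_G(u,v)-\frac{W_{ij}}{4N^3}. \]
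Choose the $\xi_{uv}$ independently and uniformly. Then $uv$ is an edge of $G(F)$
with probability $\frac12+W_{ij}/(4N^3)$. We apply the Hoeffding bound from
Lemma~\ref{lem:typical} to these edges, and~\eqref{eq:typical} to $G$. Since
$|U|\le p\le L$, with probability at least $1-n^{-2L}$ we get
\[ |e(X,Y)|\lesssim\sqrt{|X||Y|L}\qquad\text{for all }X,Y\subseteq U. \]
There are fewer than $2^{N^2}<n^{2L}$ graphs $F$, so one choice of the $\xi_{uv}$
works for all of them.

Let $\cC$ be any clustering, and put $y^C_i=|C\cap U_i|/r$. From $G$ to $G(F)$,
the number of edges inside clusters changes by
\[ \kappa\sum_{C\in\cC}(y^C)^\top Wy^C+\frac12\sum_{C\in\cC}e(C\cap U,C\cap U), \]
and the second sum is $\tO(p\sqrt L)$. Because the rows of $W$ sum to zero, the
degree of $u\in U$ changes by $e(u,U)$. Treating positive and negative changes
separately, we see that their absolute values add up to $\tO(p\sqrt L)$. The
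penalty term $\sum_C\deg(C)^2/(2\deg(V))$ of $q$ has partial derivatives in
$[-1,1]$ with respect to the degrees. Therefore
\begin{equation}\label{eq:planted}
q_{G(F)}(\cC)=q_G(\cC)+\kappa\sum_{C\in\cC}(y^C)^\top Wy^C+\tO(p\sqrt L).
\end{equation}

By Lemma~\ref{lem:gadget}, the sum in~\eqref{eq:planted} is at most
$2N^4+2\mc(F)$. This value is attained if we start from $c_G$ and move a suitable
union of blocks to the common target. By~\eqref{eq:group}, \eqref{eq:disc} and
Lemma~\ref{lem:few}, the resulting clustering has
\[ q_G(\cC)\ge q^*(G)-p^2/\Lambda-\tO(p\sqrt L+L^{3/2}). \]
As $p\ge\Lambda^{18}$, both $p\sqrt L$ and $L^{3/2}$ are at most $p^2/\Lambda$.
So the difference in the statement is $\tO(p^2/\Lambda)$, whereas
$\kappa\gtrsim p^2/N^5\ge p^2/\Lambda^{5/6}$.
\qed\end{proof}

It remains to count hosts. We begin with some facts about slacks. Part~(a) below
is a version of the pseudogap argument for spin glasses~\cite{pp,muwy}. It says
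that small slacks are scarce, while we will ultimately need a bound in the
opposite direction.

\begin{lemma}\label{lem:slack}
Every typical graph has the following properties.
\begin{itemize}
\item[(a)] For every $R\ge0$, there are $\tO(R^2+L)$ vertices of slack at most $R$.
\item[(b)] For every label $i$ there is $j\ne i$ with $|C_j|\gtrsim n$.
\item[(c)] Every vertex $v$ has $h(v)\le2\max(b(v,C_{c(v)}),0)+1$.
\item[(d)] If a rival differs from $c$ exactly on $M$, then $h(v)\le2|M|+5$ for
all $v\in M$.
\item[(e)] If $M$ is a class, or a set as in (d), then
$\sum_{v\in M}h(v)\lesssim|M|\sqrt{|M|+L}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Group these vertices by label and target. If a group $X$ has at least $L$
vertices, apply~\eqref{eq:group} to the subset $Y$ from Lemma~\ref{lem:dense}.
Since $c$ has maximum value, $|X|^{3/2}\lesssim|X|R$. There are at most $t^2$
groups.

(b) Since $b(v,V)=0$, we have $b(Y,Y)=b(V\setminus Y,V\setminus Y)$ for every $Y$.
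Lemma~\ref{lem:dense} with $X=V$ thus gives $q(c)\gtrsim n^{3/2}$. For
$M=V\setminus C_i$, the same identity and~\eqref{eq:sum} give
$q(c)\lesssim|M|\sqrt n$. Hence $|M|\gtrsim n$, and $M$ consists of $t-1$ classes.

(c) The average of $\operatorname{loss}(v,j)$ over all $j\ne c(v)$ equals
$\frac{t}{t-1}b(v,C_{c(v)})-b(v,v)$.

(d) Restoring the label $c(v)$ of $v$ in the rival gains at least $h(v)-2|M|$,
because $|b|\le1$. The gain must be less than $5$.

(e) For a rival this follows from~\eqref{eq:move} and~\eqref{eq:sum}. For a class
$M$, sum (c) over $M$ and apply~\eqref{eq:disc} to the sets
$\{v\in M:b(v,M)>0\}$ and $M$.
\qed\end{proof}

To count inner and outer quadruples we use the usual counting lemma for
quasirandom graphs.

\begin{lemma}\label{lem:count}
In a typical graph, let $x_1,\ldots,x_d$, $d\le4$, be drawn independently and
uniformly from sets $X_1,\ldots,X_d$ of size at least $s\ge L$, and let
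$f_i\colon X_i\to[0,1]$. For $g$ of the pairs $i<j$, prescribe whether $x_ix_j$ is
an edge. Let $J$ be the indicator that the $x_i$ are distinct and all
prescriptions hold. Then
\[ \Ex\Bigl[J\prod_if_i(x_i)\Bigr]=2^{-g}\prod_i\Ex f_i(x_i)+\tO(s^{-1/2}). \]
\end{lemma}
\begin{proof}
Coincidences have probability at most $6/s$. Write each prescription as a factor
$\frac12\pm a(x_i,x_j)$ and expand. Every term other than the main one contains
some $a(x_i,x_j)$. After fixing the remaining variables, it has the form
$\Ex[f(x_i)a(x_i,x_j)f'(x_j)]$ with $|f|,|f'|\le1$. Its absolute value is at most
$4\max|a(X,Y)|/(|X_i||X_j|)$, where $X\subseteq X_i$ and $Y\subseteq X_j$.
By~\eqref{eq:typical} this is $\tO(s^{-1/2})$.
\qed\end{proof}

For a set $T$ of $k$ vertices and $\theta\in\mathbb R^T$, let $\cX(T,\theta)$ be
the family of all graphs with $m\ge1$ in which $h(v)\le\theta_v$ for all $v\in T$.
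The following lemma is the core of the proof. It shows that distant rivals are
rare \emph{within} each such family, even if the family contains only a tiny
fraction of all graphs. The double counting is a weighted analogue of the
Margulis--Russo formula for pivotal edges~\cite{russo}.

\begin{lemma}\label{lem:rivals}
Let $\cX=\cX(T,\theta)$ and $s\ge\Lambda L$. The number of typical graphs in $\cX$
that have a rival at distance at least $s$ is $\tO(|\cX|/\sqrt s+nB)$.
\end{lemma}
\begin{proof}
By summing over dyadic ranges, it suffices to treat distances in $[s,2s)$ with
$s\le n$.

\smallskip\noindent\emph{The shape of a rival.}
Let $c'$ be such a rival in a typical graph, with its labels permuted so as to
attain the distance. Let $S=C_i\cap C'_j$ be a largest intersection with $i\ne j$.
Then $|S|\ge s/t^2$. Exchanging the labels $i$ and $j$ in $c'$ cannot improve the
agreement with $c$. Hence, for some $l\in\{i,j\}$, the set $S'=C_l\cap C'_l$
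satisfies
\[ |S'|\ge|S|/2,\qquad |C_l|\le|S'|+(t-1)|S|\le2t|S'|. \]
All pairs in $S\times S'$ are disputed by $c'$.

We fix two numbers $R$ and $s'$ that depend only on $n$ and $s$. By
Lemma~\ref{lem:slack}(e), we can choose $\sqrt s\le R\lesssim\sqrt s$ such that at
least half of $S$ always has slack at most $R$. We choose $s'\gtrsim s$ such that
$s'\le s/(4t^2)$ and the class in Lemma~\ref{lem:slack}(b) always has at least
$2s'$ vertices. Note that $s'\ge L\ge k$. Consequently,
\[ S_0=\{u\in S\setminus T:h(u)\le R\}\qquad\text{and}\qquad S_1=S'\setminus T \]
both have at least $s'$ vertices, and $|S_1|\ge|C_l|/(4t)$.

\smallskip\noindent\emph{Fatal quadruples have small weight.}
For any $G\in\cX$, put $D_x=C_x\setminus T$ and call a label $x$ \emph{large} if
$|D_x|\ge s'$. Let $f_G(u)=\max(0,1-h_G(u)/(2R))$. A quadruple $z=(u,u',v,v')$
with $u,u'\in D_x$ and $v,v'\in D_y$ for distinct large labels $x,y$ gets weight
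\[ \omega_G(z)=\frac{f_G(u)}{s\,|D_x|\,|D_y|^2}. \]
In the rest of this proof we consider only such quadruples. Define
\[ \alpha(G)=\sum_{z\text{ inner}}\omega_G(z),\quad
   \beta(G)=\sum_{z\text{ outer}}\omega_{G^z}(z),\quad
   \varphi(G)=\sum_{z\text{ fatal}}\omega_G(z). \]
Each of these is at most $tn/s\le n$. The quadruples avoid $T$, so switching an
outer or a non-fatal inner one preserves both $c$ and membership in $\cX$. Thus
$(G,z)\mapsto(G^z,z)$ is a bijection from the outer to the non-fatal inner
quadruples of graphs in $\cX$, and
\[ \sum_{G\in\cX}\varphi(G)=\sum_{G\in\cX}\bigl(\alpha(G)-\beta(G)\bigr). \]

Suppose that $G$ is typical. By Lemma~\ref{lem:slack}(a), for each large $x$ there
is a set $D^\circ_x\subseteq D_x$ with $s'\le|D^\circ_x|\lesssim s$ such that
$f_G$ vanishes on $D_x\setminus D^\circ_x$. For outer $z$ we have
$f_G(u)-1/R\le f_{G^z}(u)\le f_G(u)$. Replacing $f_{G^z}$ by $f_G$ therefore
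changes $\beta(G)$ by $\tO(1/R)$. Lemma~\ref{lem:count}, applied to
$D^\circ_x,D_x,D_y,D_y$, now shows that both $\alpha(G)$ and $\beta(G)$ are
\[ \sum_{x\ne y\text{ large}}\ \sum_{u\in D^\circ_x}\frac{f_G(u)}{16s}
   +\tO(s^{-1/2}). \]
It follows that $\beta(G)\lesssim1$ for typical $G$, and that
\begin{equation}\label{eq:fatal}
\sum_{G\in\cX}\varphi(G)\lesssim|\cX|/\sqrt s+nB.
\end{equation}

\smallskip\noindent\emph{Rivals lead to fatal quadruples.}
For $g=0,\ldots,5$, let $\cZ_g$ consist of the typical graphs in $\cX$ that have a
labeling $c'$ at distance in $[s,2s)$ with $q(c')>q(c)-g$. Then $\cZ_0=\emptyset$,
and we have to bound $|\cZ_5|$.

Let $G\in\cZ_g$ with witness $c'$, and take $i,j,l,S_0,S_1$ as above. If $l=j$,
apply Lemma~\ref{lem:count} to the sets $S_0,D_i,S_1,D_j$. If $l=i$, apply it to
$S_0,S_1,D_y,D_y$, where $y\ne i$ is a large label. In both cases at least $1/20$
of the quadruples in the product are inner, and each of them flips a pair disputed
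by $c'$. Since $f_G\ge\frac12$ on $S_0$, their total weight is at least
\[ \frac1{20}\cdot\frac12\cdot\frac{s'}{s}\cdot\frac1{4t}\gtrsim1. \]
By~\eqref{eq:switch}, each of these quadruples $z$ is fatal, or $G^z$ lies in
$\cZ_{g-1}$, or $G^z$ is a graph in $\cX$ that is not typical. The non-fatal
quadruples leading to a given graph $G'$ have total weight at most $\beta(G')$.
Hence
\[ |\cZ_g|\lesssim\sum_{G\in\cX}\varphi(G)+|\cZ_{g-1}|+nB. \]
Five applications of this inequality, together with~\eqref{eq:fatal}, complete the
proof.
\qed\end{proof}

Nearby rivals need not be rare. However, a nearby rival that moves a vertex of
large slack provides many vertices of small slack, which is what we are looking
for. For an integer $H\ge\Lambda^{19}$, call a graph \emph{$H$-rigid} if it is
typical, is not a host, and has fewer than $k$ vertices of slack at most $H$. Let
$\Sigma(H)$ be the number of graphs that are not $H$-rigid. Note that
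$\Sigma(H)\ge B$.

\begin{lemma}\label{lem:rigid}
In an $H$-rigid graph, every class of size at least $H/4$ has size $\gtrsim H^2$,
and every rival at distance at least $H/4$ has distance $\gtrsim H^2$.
\end{lemma}
\begin{proof}
Let $M$ be the class, or the set on which the optimally permuted rival differs
from $c$. By Lemma~\ref{lem:slack}(e), at least half of $M$ has slack
$\tO(\sqrt{|M|+L})$. If $|M|\le L$, these are at least $H/8\ge\Lambda^{18}$
vertices of slack $\tO(\Lambda^{11})\le\Lambda^{17}$, and the graph would be a
host. So $|M|>L\ge2k$. Then one of these vertices has slack greater than $H$, which
gives $H\lesssim\sqrt{|M|}$.
\qed\end{proof}

We are now able to lower the slack of one vertex by one unit while losing only a
small share of the graphs.

\begin{lemma}\label{lem:step}
Fix an integer $H\ge\Lambda^{19}$, a set $T$ of $k$ vertices, a vertex $v\in T$,
and all coordinates of $\theta$ except $\theta_v$. Let $\cX_\tau$ be the family
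$\cX(T,\theta)$ with $\theta_v=\tau$. For $\tau>H$,
\[ |\cX_\tau|\le\bigl(1+\tO(\Lambda/H)\bigr)
   \bigl(|\cX_{\tau-1}|+|\cX_H|+n^2\Sigma(H)\bigr). \]
\end{lemma}
\begin{proof}
Let $s\gtrsim H^2$ be the common lower bound in Lemma~\ref{lem:rigid}. Then
$s\ge\Lambda L$ and $k/s\lesssim\Lambda/H$. Call $G\in\cX_\tau$ \emph{good} if it is
$H$-rigid, has $h(v)>H$, and has no rival at distance at least $s$. By
Lemma~\ref{lem:rivals}, at most $|\cX_H|+n^2\Sigma(H)+\tO(|\cX_\tau|/H)$ graphs in
$\cX_\tau$ are not good. It thus suffices to show that at most
$(1+\tO(\Lambda/H))|\cX_{\tau-1}|$ are good.

Let $G$ be good and let $C$ be the class of $v$. Lemma~\ref{lem:slack}(c) gives
$|C|\ge b(v,C)\ge H/4$, and so $|C|\ge s$. Let $D$ be the union of the other classes
of size at least $s$, with $T$ removed. By Lemma~\ref{lem:rigid}, $D$ omits at most
$tH+k$ vertices of $V\setminus C$. By Lemma~\ref{lem:slack}(b),
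$|V\setminus C|\gtrsim n\ge s$. Draw $u\in C\setminus T$ and $w\in D$ independently
and uniformly, then draw $w'\in C_{c(w)}\setminus T$ uniformly, and put
$z=(v,u,w,w')$. This distribution depends on $G$ only through $c_G$.

Let $\mu$ and $\nu$ be the fractions of $C\setminus T$ and of $D$ that are adjacent
to $v$. By~\eqref{eq:vol}, every nonempty set $X$ satisfies
\[ \frac{A(v,X)}{|X|}=\frac{\deg(v)}{n}+\frac{b(v,X)}{|X|}+\tO(|X|^{-1/2}). \]
We use this for $C$ and $V\setminus C$, where $b(v,C)>0>b(v,V\setminus C)$. Allowing
for the omitted vertices, we get
\[ \mu\ge\frac{\deg(v)}n-\tO(\Lambda/H),\qquad
   \nu\le\frac{\deg(v)}n+\tO(\Lambda/H). \]
Now condition on the class of $w$ and apply Lemma~\ref{lem:count} to $u,w,w'$, with
the functions $f_i$ recording adjacency or non-adjacency to $v$. This yields
\[ \Pr[z\text{ inner}]=\frac{\mu(1-\nu)}4+\tO(1/H),\qquad
   \Pr[z\text{ outer}]=\frac{(1-\mu)\nu}4+\tO(1/H). \]

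With probability at least $1-6k/s$, all of $u,w,w'$ have slack greater than $H$. We
claim that in this case an inner $z$ is not fatal. Otherwise $c'=c_{G^z}$ differs from
$c$, and by~\eqref{eq:switch} it is a rival in $G$. It disputes a flipped pair, since
otherwise $c$ and $c'$ would compare in the same way in both graphs. However its labels
are permuted, $c'$ thus differs from $c$ on a vertex of slack greater than $H$. By
Lemma~\ref{lem:slack}(d) its distance is at least $H/4$, and by Lemma~\ref{lem:rigid}
at least $s$. This is impossible in a good graph.

Let $P(G)$ be the probability that $z$ is inner and not fatal. We have shown that
\begin{equation}\label{eq:ratio}
P(G)\ge\frac1{20},\qquad\Pr[z\text{ outer in }G]\le P(G)+\tO(\Lambda/H).
\end{equation}
Let every good $G$ distribute one unit of mass by sending $\Pr[z]/P(G)$ to $G^z$ for
each non-fatal inner $z$. Every recipient $G'$ lies in $\cX_{\tau-1}$. All graphs that
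send mass to $G'$ have the labeling $c_{G'}$, and hence use the same distribution of
$z$. Moreover, $z$ is outer in $G'$ and determines the sender. If $G$ is a sender with
smallest $P(G)$, then $G'$ receives at most
\[ \frac{\Pr[z\text{ outer in }G']}{P(G)}
   \le\frac{\Pr[z\text{ outer in }G]+18/s}{P(G)}\le1+\tO(\Lambda/H). \]
The first inequality holds because every pair on which $G$ and $G'$ differ contains one
of three fixed vertices other than $v$. The second is~\eqref{eq:ratio}. Comparing the
mass sent with the mass received proves the lemma.
\qed\end{proof}

Iterating this step over all scales shows that hosts are frequent. No
complexity-theoretic assumption is involved here.

\begin{theorem}\label{thm:hosts}
For all sufficiently large $n$ and all $\Lambda$ as in~\eqref{eq:param}, at least an
$e^{-\Lambda^{22}}$ fraction of the graphs on $n$ vertices are hosts.
\end{theorem}
\begin{proof}
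Let $\Lambda^{19}\le H\le n$ be an integer and put $Z=n^2\Sigma(H)$. Applying
Lemma~\ref{lem:step} for $\tau=H+1,\ldots,2H$ gives
\[ |\cX_{2H}|+Z\le(H+2)\bigl(1+\tO(\Lambda/H)\bigr)^H(|\cX_H|+Z)
   \le e^{\tO(\Lambda)}(|\cX_H|+Z). \]
We use this for the $k$ vertices of $T$ in turn, lowering $\theta$ from the constant
vector $2H$ to the constant vector $H$. No graph in $\cX(T,H)$ is $H$-rigid, so
\[ |\cX(T,2H)|\le e^{\tO(k\Lambda)}\bigl(|\cX(T,H)|+Z\bigr)
   \le e^{\tO(k\Lambda)}\Sigma(H). \]
A graph that is $H$-rigid but not $2H$-rigid lies in $\cX(T,2H)$ for one of at most
$n^k$ sets $T$. Therefore $\Sigma(2H)\le e^{\tO(k\Lambda)}\Sigma(H)$.

Slacks in a typical graph are at most $n$, so $\Sigma(H)=\Gamma$ for $H\ge n$. After at
most $\log_2n$ doublings, and since $L=k\Lambda^2$, we obtain
\[ \Gamma\le e^{\tO(k\Lambda)}\Sigma(\Lambda^{19})\le\tfrac12e^{L}\,\Sigma(\Lambda^{19}). \]
A typical graph that is not $\Lambda^{19}$-rigid is a host, because
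$k/\Lambda=\Lambda^{19}$. So the number of hosts is at least
$2e^{-L}\Gamma-B\ge e^{-L}\Gamma$.
\qed\end{proof}

Combining the two parts gives our main result.

\begin{theorem}\label{thm:main}
Consider any polynomial-time algorithm, or any family of polynomial-size circuits. Let
$\operatorname{err}(n)$ be the fraction of the simple graphs on $\{1,\ldots,n\}$ on
which it does not solve \modul\ correctly.
\begin{itemize}
\item[(a)] Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, for every $\varepsilon>0$ there
are infinitely many $n$ with $\operatorname{err}(n)>2^{-n^\varepsilon}$.
\item[(b)] Suppose that, for some $\delta>0$ and all large $\ell$, SAT on inputs of length
$\ell$ requires circuits of size $2^{\ell^\delta}$. Then there is a constant $d$, depending
only on $\delta$, such that $\operatorname{err}(n)>2^{-(\ln n)^d}$ for all large $n$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $n,\Lambda,N$ satisfy~\eqref{eq:param}, and suppose that
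$\operatorname{err}(n)\le2^{-\Lambda^{40}}=2^{-k^2}$. We claim that \maxcut\ on $N$
vertices then has a circuit of size $n^{O(1)}$ that is correct on every input.

Call a graph \emph{spoiled} if it can be turned into a graph on which the algorithm fails
by changing only pairs inside some set of $k$ vertices. The number of spoiled graphs is at
most
\[ 2^{-k^2}\Gamma\cdot n^k\,2^{\binom k2}<e^{-L}\Gamma. \]
By Theorem~\ref{thm:hosts}, some host $G$ is not spoiled. Since $|U|\le k$, the algorithm is
correct on $G(F)$ for every $F$. We hard-wire $G$, its blocks, the numbers $\xi_{uv}$ of
Lemma~\ref{lem:reduction}, and the rational numbers $q^*(G)$ and $\kappa$. Given $F$, the
circuit constructs $G(F)$, obtains $q^*(G(F))$ from the algorithm, and rounds
$(q^*(G(F))-q^*(G))/\kappa$ to the nearest integer. The result is $2N^4+2\mc(F)$, which
proves the claim.

For (a), we may assume $\varepsilon\le1$. Suppose that
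$\operatorname{err}(n)\le2^{-n^\varepsilon}$ for all large $n$. Given a large $N$, take
$\Lambda=N^6$ and $n=\lceil\Lambda^{44/\varepsilon}\rceil$. Then~\eqref{eq:param} holds and
$\Lambda^{40}\le n^\varepsilon$. The claim yields circuits of size $N^{O(1)}$ for \maxcut, so
NP~$\subseteq$~P/poly.

For (b), NP-hardness and padding with isolated vertices give a $\delta'>0$, depending only on
$\delta$, such that \maxcut\ requires circuits of size $2^{N^{\delta'}}$ for all large $N$.
Given a large $n$, take
\[ N=\bigl\lceil(\ln n)^{2/\delta'}\bigr\rceil,\qquad
   \Lambda=\max\bigl(N^6,\lceil(\ln n)^\gamma\rceil\bigr). \]
Then $2^{N^{\delta'}}$ is superpolynomial in $n$. By the claim,
$\operatorname{err}(n)>2^{-\Lambda^{40}}$, and $\Lambda^{40}$ is at most a fixed power of
$\ln n$.
\qed\end{proof}

\section{Conclusion}

We have shown that the hardness of modularity maximization is not confined to specially
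structured graphs. Polynomial-size circuits that are correct on all but a
$2^{-n^\varepsilon}$ fraction of the graphs exist only if NP~$\subseteq$~P/poly, in which
case the problem has polynomial-size circuits that make no errors at all. Under the stronger
hypothesis of Theorem~\ref{thm:main}(b), the error fraction is at least inverse
quasi-polynomial. Both bounds extend to randomized algorithms, with the failure probability
taken over the graph and the coins, because the best coins can be hard-wired.

We do not prove that a constant or inverse polynomial fraction of the graphs is hard. That
would be a worst-case to average-case reduction for NP, and for non-adaptive reductions from
NP-complete problems it is known to imply a collapse of the polynomial hierarchy~\cite{bt}.
Our assumptions concern circuits because the host is obtained by counting, and we have not
optimized the exponents. It remains open whether a suitable host can be found efficiently,
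which would allow a uniform assumption, and whether similar bounds hold for sparse random
graphs.

\end{document}
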